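# How Narrow Can an Honest Confidence Band Be? Optimal Rates on the Boundary of a Lipschitz Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Low and Ma (2014) bounded the width of an honest confidence band from below at each function lying strictly inside a Lipschitz class $\Lambda(\beta,M)$. We determine the smallest expected average width that is possible anywhere in the class, for equispaced Gaussian regression with $\beta$, $M$ and the noise level known and confidence level above one half.

Suppose the band keeps its relative excess mass below a constant, or the measure of its noncovered set below a sufficiently small constant. Then the smallest width has exact order $n^{-\rho}$, where $\rho=\min(\beta,5/11)$ for $\beta<1$, $\rho=1/2$ for integer $\beta$, and $\rho=1/2-1/(16k+20)$ for $k<\beta<k+1$, $k\ge1$. For $\beta>1/4$ this is polynomially smaller than the interior bound, which fails on a residual subset of the class in the uniform metric. For bands covering the entire function, we find the smallest width up to a logarithmic factor. The lower bounds rest on a method for perturbing an arbitrary Hölder function, however many of its constraints are active.

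**Keywords:** Confidence band, excess mass, local lower bounds, noncovered points, nonparametric regression, optimal transport.

**AMS subject classifications:** Primary 62G15; secondary 62G08, 62C20.

## 1 Introduction

A confidence band is honest if its coverage guarantee holds uniformly over a class of functions. A central question in nonparametric inference is whether such a band can nevertheless be narrow when the true function is favorable. For smoothness classes the standard answer is negative. That answer is proved at functions which leave some room in the smoothness constraint. The goal of this paper is to find what happens when there is no room.

Consider the regression model
$$Y_i=f(i/n)+\sigma\epsilon_i,\qquad i=1,\dots,n,$$
with independent standard normal errors and known $\sigma>0$. Write $\beta=k+\gamma$, where $k\ge0$ is an integer and $0<\gamma\le1$, and let
$$\Lambda=\Lambda(\beta,M)=\{f:\ |f^{(k)}(x)-f^{(k)}(y)|\le M|x-y|^\gamma\ \text{ for } x,y\in[0,1]\}.$$

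A band $CB=[L(t),U(t)]$ has area $\int_0^1(U-L)$. Its expected area under $f$ is the expected average width $w(CB,f)$. Let $N(CB,f)$ be the set of $t$ with $f(t)\notin[L(t),U(t)]$, and let $\mu$ be Lebesgue measure. The relative excess mass $RE(CB,f)$ is $\int_0^1\operatorname{dist}(f(t),[L(t),U(t)])\,dt$ divided by the area, with $0/0=0$. We study the classical coverage requirement and the two relaxations introduced by Cai, Low and Ma (2014):
$$\inf_{f\in\Lambda}P_f\big(N(CB,f)=\emptyset\big)\ge1-\alpha,\tag{1}$$
$$\inf_{f\in\Lambda}P_f\big(\mu(N(CB,f))\le\xi\big)\ge1-\alpha,\tag{2}$$
$$\inf_{f\in\Lambda}P_f\big(RE(CB,f)\le\xi\big)\ge1-\alpha.\tag{3}$$

### 1.1 The Interior Condition

Let $\alpha<1/2$, and let $h\in\Lambda(\beta,M')$ for some $M'<M$. Theorems 2 and 3 of Cai, Low and Ma (2014) show that
$$w(CB,h)\ge c_h\,n^{-\beta/(2\beta+1)}\quad\text{under (1)},\tag{4}$$
$$w(CB,h)\ge c_h\,n^{-2\beta/(4\beta+1)}\quad\text{under (2) with }\xi<\tfrac12\text{, or under (3)}.\tag{5}$$

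Bounds of this kind are obtained by adding small bumps to $h$, and the condition $M'<M$ keeps the result in $\Lambda$. In the uniform metric, the functions satisfying this condition form a meagre subset of $\Lambda$. At the remaining functions the Hölder constraint can be active at every location and scale, and adding a bump need not be allowed.

### 1.2 Main Results

Define two exponents as follows.

| Smoothness | $\rho_0$, for criterion (1) | $\rho$, for criteria (2) and (3) |
|---|---|---|
| $0<\beta<1$ | $\beta/(2\beta+1)$ | $\min(\beta,\,5/11)$ |
| $\beta=1,2,\dots$ | $1/2$ | $1/2$ |
| $k<\beta<k+1,\ k\ge1$ | $1/2-1/(8k+8)$ | $1/2-1/(16k+20)$ |

For $\alpha<1/2$ we prove that
$$\inf_{h\in\Lambda}\ \inf_{CB}\ w(CB,h)\asymp n^{-\rho},$$
where the bands satisfy either (3) with a fixed $\xi>0$, or (2) with a fixed $\xi\in(0,\xi_0(\beta)]$. The rate is attained at a function that does not depend on $n$. Under (1), the same infimum lies between constant multiples of $n^{-\rho_0}$ and $n^{-\rho_0}\log n$.

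Thus (4) extends to the whole class exactly when $\beta<1$. For small $\xi$, (5) extends to the whole class exactly when $\beta\le1/4$. For $\beta\ge5/11$ the exponent $\rho$ is a step function, with a spike at every integer.

The exponent $5/11$ comes from two constraints. A random perturbation of height $\delta$ on $m$ cells is undetectable when $\delta\lesssim m^{1/4}n^{-1/2}$. At a boundary function, the perturbation may leave the class. We show that it can always be designed so that returning to the class costs only $O(\delta^3m^2)$ in squared $L_2$ distance. This correction is undetectable when $\delta^3m^2\lesssim1/n$. The two constraints meet at $\delta=n^{-5/11}$.

### 1.3 Related Work

Local lower bounds for confidence intervals go back to Low (1997). Cai and Low (2004) and Armstrong and Kolesár (2018) express the optimal length of an interval over a convex class through a modulus of continuity. The proof of our Theorem 2 amounts to bounding such a modulus uniformly over the class. For integer $\beta$, our upper bounds are a form of the familiar gain at the vertex of a shape constraint; see Dümbgen (2003) for bands under such constraints. The main contribution is the noninteger case.

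The closest work is that of Wei and Wainwright (2020), who showed that the $L_2$ testing radius in a Sobolev ellipsoid improves from $n^{-2\beta/(4\beta+1)}$ to $n^{-4\beta/(8\beta+1)}$ at certain extremal vectors. An ellipsoid is defined by one quadratic constraint, whereas $\Lambda$ has a continuum of interacting constraints, and the rates are different. Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021) obtain local testing rates for Hölder densities. There the null density affects the rate through its size, which determines the variance.

Several classical ideas are used below. Our extremal functions have the form given by the Korneichuk–Stechkin lemma (Korneichuk, 1991). Inequalities (16) and (17) are quantitative versions of the no-crossing rule for transport with concave costs (McCann, 1999). Proposition 1 is in the spirit of stability bounds for dual potentials in optimal transport, such as those of Hütter and Rigollet (2021). The chi-square statistic and the mixture method follow Ingster and Suslina (2003).

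### 1.4 Organization of the Paper

Section 2 constructs the favorable functions and the bands. Their performance is given in Section 3, and the matching lower bounds in Section 4. Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2 Construction of the Confidence Bands

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta,M,\sigma,\alpha$. Norms and inner products refer to Lebesgue measure.

### 2.1 Favorable Functions

Let $[y(\tau),x(\tau)]$, $0\le\tau\le1$, be subintervals of $[0,1]$ of length $\tau$, with $x$ strictly increasing and $y$ strictly decreasing. Define $H_*$, up to a constant, by
$$H_*'(x(\tau))=H_*'(y(\tau))=\gamma\tau^{\gamma-1}.$$
The decreasing rearrangement of $H_*'$ is $\gamma\tau^{\gamma-1}$. Therefore
$$H_*\in\Lambda(\gamma,1),\qquad H_*(x(\tau))-H_*(y(\tau))=\tau^\gamma.\tag{6}$$
Let $h_*$ be any function with $h_*^{(k)}=MH_*$. It remains to choose the intervals.

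For $\beta\ge1$ we center them at $1/2$, so that
$$H_*(t)=2^{\gamma-1}\operatorname{sign}(t-\tfrac12)\,|t-\tfrac12|^\gamma .$$

For $\beta<1$ the endpoints move at very unequal speeds. Call an interval of $\tau$-values of length $\ell$ a *block* if one endpoint, the *slow* one, moves by $\ell^{3/2}/4$ over it. The other endpoint then moves by $\ell-\ell^{3/2}/4$. Start with the block $[0,1]$, with $x(0)=y(0)=1/4$ and $y$ slow.

Split each block into three blocks of lengths $(\ell-v)/2$, $v$, $(\ell-v)/2$. The outer two keep the same slow endpoint, and the middle one exchanges the roles. The increments are consistent when
$$\tfrac12\big((\ell-v)/2\big)^{3/2}+v-\tfrac14v^{3/2}=\tfrac14\ell^{3/2}.$$
The left side is too small at $v=0$ and too large at $v=\ell/2$, and we take the smallest root between them. Each new block is at most half as long as its parent, so the block endpoints are dense. The functions $x$ and $y$ therefore extend to strictly monotone $1$-Lipschitz functions on $[0,1]$.

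### 2.2 Stability Inequalities

The useful property of $h_*$ is that a single linear functional controls the roughness of $f-h_*$ for every $f\in\Lambda$. Given a partition of $[0,1]$ into intervals, let $P$ be the $L_2$ projection onto piecewise polynomials of degree at most $k$. For noninteger $\beta$, put
$$\beta_*=5/2\quad(k=0),\qquad\beta_*=2k+9/4\quad(k\ge1).$$

**Proposition 1.** *Let $\beta$ be a noninteger and $m\ge2$ an integer. There are a partition into at most $Cm$ intervals and a function $\phi$ with $\|\phi\|_2\le Cm^{1/4}$ such that, for all $f\in\Lambda$ and $g=f-h_*$,*
$$\|g-Pg\|_1\le\langle\phi,g\rangle+Cm^{-\beta_*}.\tag{7}$$
*If $k=0$, then also $\|\phi\|_1\le C$. For integer $\beta$, the same holds with $m=1$, the trivial partition, and no last term in (7).*

**Proposition 2.** *Let $\beta\ge1$ and use the same partitions. There are a fixed polynomial $\phi_0$ and a function $b(t,\zeta)$, nondecreasing in $\zeta$, such that for all $f\in\Lambda$ and $g=f-h_*$,*
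$$\langle\phi_0,g\rangle\ge0,\qquad|g-Pg|(t)\le b(t,\langle\phi_0,g\rangle).$$
*Moreover,*
$$\int_0^1b(t,\zeta)\,dt\le\begin{cases}C\big(\zeta\log m+m^{-k-1/2}\zeta^{1/2}+m^{-3k-3}\big),&\gamma<1,\\ C\zeta\log(e+1/\zeta),&\gamma=1.\end{cases}$$

### 2.3 Data-Driven Bands

Let $Z$ be the step function equal to $Y_i-h_*(i/n)$ on $((i-1)/n,i/n]$. Apply Proposition 1 with $m=\lceil n^{2/(4\beta_*+1)}\rceil$, or with $m=1$ for integer $\beta$. Define
$$Q=\|PZ\|_2^2-E_{h_*}\|PZ\|_2^2,\qquad\hat R=C_1\big(Q_+^{1/2}+|\langle\phi,Z\rangle|+n^{-\rho}\big).$$
The band for the relaxed criteria is
$$h_*\pm\hat R/\xi.\tag{8}$$

For complete coverage when $\beta\ge1$, apply Proposition 2 with $m'=\lceil n^{1/(4k+4)}\rceil$, or with $m'=1$ for integer $\beta$. Let $P'$ be the corresponding projection and $J(t)$ the interval of the partition containing $t$. Put
$$\hat\omega=C_2(n^{-1/2}+\hat R/n),\qquad\hat\zeta=|\langle\phi_0,Z\rangle|+\hat\omega.$$
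The band is
$$h_*(t)+P'Z(t)\pm\left\{b(t,\hat\zeta)+\hat\omega+C_2\Big(\frac{\log n}{n|J(t)|}\Big)^{1/2}\right\}.\tag{9}$$

## 3 Performance of the Confidence Bands

**Theorem 1.** *Fix $\beta,M,\sigma>0$ and $\alpha\in(0,1)$. The constants $C_1,C_2$ can be chosen so that the following hold for all large $n$.*

*(a) For every $\xi>0$, the band (8) satisfies (2) and (3), and $w(CB,h_*)\le C\xi^{-1}n^{-\rho}$.*

*(b) If $\beta\ge1$, the band (9) satisfies (1), and $w(CB,h_*)\le Cn^{-\rho_0}\log n$.*

The usual fixed-width band satisfies (1) with width of order $(\log n/n)^{\beta/(2\beta+1)}$; see Section 1 of Cai, Low and Ma (2014). It supplies the upper bound under (1) when $\beta<1$.

**Remark 1.** The gain at $h_*$ need not worsen the rate at any other function. Compute (8) or (9) and any competing band, each at confidence level $1-\alpha/2$, and report the one with smaller area. A union bound preserves the coverage criterion.

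The gain is also not confined to one function.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and $\xi>0$, and give $\Lambda$ the uniform metric. There is a sequence of bands $CB_n$ satisfying (2) and (3) such that:*

*(a) $\sup_{f\in\Lambda}w(CB_n,f)\le C(\log n/n)^{\beta/(2\beta+1)}$;*

*(b) $w(CB_n,h)=O(n^{-\rho})$ for each $h$ in a dense subset of $\Lambda$;*

*(c) for any $a_n\to\infty$, the set of $f$ with $w(CB_n,f)<a_nn^{-\rho}$ for infinitely many $n$ is residual in $\Lambda$.*

Since $\rho>2\beta/(4\beta+1)$ when $\beta>1/4$, the conclusion (5) then fails on a residual set.

## 4 Lower Bounds on the Whole Class

The constants in this section do not depend on $h$. The bounds therefore also apply to functions that change with $n$.

### 4.1 Bounds for Complete Coverage

**Theorem 2.** *Let $\alpha<1/2$. For all large $n$, every band satisfying (1) obeys*
$$\inf_{h\in\Lambda}w(CB,h)\ge c\,n^{-\rho_0}.$$

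### 4.2 Bounds for Noncovered Points and Excess Mass

**Theorem 3.** *Let $\alpha<1/2$. There is $\xi_0=\xi_0(\beta)>0$ such that, for all large $n$, every band satisfying either (2) with $\xi\le\xi_0$, or (3) with any $\xi>0$, obeys*
$$\inf_{h\in\Lambda}w(CB,h)\ge\frac{c}{1+\xi}\,n^{-\rho}.$$

**Remark 2.** The proofs also identify the easiest goodness-of-fit problem in $\Lambda$. Consider testing $f=h$ against $f\in\Lambda$, $\|f-h\|_1\ge\delta$. For every $h$, the priors in Section 6.3 exclude testing with small errors when $\delta$ is a small multiple of $n^{-\rho}$. At $h=h_*$, rejecting for large $\hat R$ succeeds when $\delta$ is a large multiple of $n^{-\rho}$.

## 5 Conclusion and Discussion

The interior condition in (4) and (5) can change the answer by a power of $n$. The improvement has a definite limit, however. The exponent $1/2$ is available at some function of the class only when $\beta$ is an integer.

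The upper bounds use the exact value of $M$. They do not enlarge the adaptation range $[\beta_0,2\beta_0]$ of Cai, Low and Ma (2014), because every smoother class contains the interior function $0$.

Two gaps remain. Under complete coverage we have not determined the logarithmic factor. Under (2), our lower bound needs a small $\xi$, whereas (5) allows any $\xi<1/2$. This covers the case $\xi=\xi_n\to0$ that motivated the criterion, although we do not claim that the dependence on $\xi_n$ is sharp. The perturbation argument uses the order of the line, and higher dimensions would require another method.

## 6 Proofs

Dividing the data by $M$, we assume $M=1$. For $H\in\Lambda(\gamma,1)$, define the *slack* of an ordered pair by
$$s(x,y)=|x-y|^\gamma-H(x)+H(y)\ge0.$$

### 6.1 Proof of Upper Bounds

In this subsection $H=H_*$. For $f\in\Lambda$, put $g=f-h_*$ and $G=g^{(k)}$. Then
$$G(x)-G(y)\le s(x,y).\tag{10}$$
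On each interval $J$ of a partition, $\sup_J|Pv|\le C|J|^{-1}\int_J|v|$. So $Pg$ is a best polynomial approximation up to a constant factor, in both $L_1(J)$ and $L_\infty(J)$.

#### 6.1.1 Proof of Propositions 1 and 2

**1°. The case $\beta<1$.** Starting from $[0,1]$, split a block $[\tau,\tau+\ell]$ whenever $\ell>\max(\tau^{2/3}/m,\,m^{-3})$.

Blocks with lengths in $(2^{-j-1},2^{-j}]$ do not overlap. Such a block is split only if $2^j<m^3$ and $\tau<(m2^{-j})^{3/2}$. The total number of splits is thus at most
$$\sum_{j:\,1\le 2^j<m^3}\Big(1+2^{j+1}\min\{1,(m2^{-j})^{3/2}\}\Big)\le Cm.$$

Merge the final blocks that start below $m^{-3}$ into one interval $[0,\tau_0]$. Then $\tau_0\le2m^{-3}$. The other final blocks $[\tau_i,\tau_i+\ell_i]$ satisfy
$$\ell_i\le\tau_i^{2/3}/m\le\tau_i.$$
Let $A_i$ and $B_i$ be their images under $x$ and $y$. These images and $[y(\tau_0),x(\tau_0)]$ form the partition. The central interval contributes $O(m^{-3})$ to (7), since the oscillation of $g$ is at most 2.

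For $u,v$ in block $i$, (6) gives
$$s(x(u),y(v))+s(x(v),y(u))=(x(u)-y(v))^\beta+(x(v)-y(u))^\beta-u^\beta-v^\beta.$$
The right side is a mixed second difference of $(x-y)^\beta$. It is at most $\tau_i^{-2}|A_i||B_i|$, and hence at most $s_i:=\tau_i^{-2}\ell_i^{5/2}$. By (10), $\sup_{A_i}g\le\inf_{B_i}g+s_i$. Therefore
$$\int_{A_i}\big(\sup_{A_i}g-g\big)+\int_{B_i}\big(g-\inf_{B_i}g\big)\le\ell_i\Big(s_i+\frac1{|B_i|}\int_{B_i}g-\frac1{|A_i|}\int_{A_i}g\Big).$$
Also $\sum\ell_is_i\le m^{-5/2}\sum\ell_i\tau_i^{-1/3}\le Cm^{-5/2}$. Summing over $i$ proves (7) with
$$\phi=C\sum_i\ell_i\big(1_{B_i}/|B_i|-1_{A_i}/|A_i|\big).$$
Clearly $\|\phi\|_1\le C$. Since $|A_i|,|B_i|\ge\ell_i^{3/2}/4$, the Cauchy–Schwarz inequality gives $\|\phi\|_2^2\le C\sum\ell_i^{1/2}\le C\sqrt m$.

**2°. The linear functional for $\beta\ge1$.** In steps 2°–4°, translate the domain to $[-1/2,1/2]$. By (6) and (10),
$$\Delta(x):=G(-x)-G(x)\ge0\qquad(x\ge0).$$
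Set $\psi(t)=t(1/4-t^2)^k$ and $\phi_0=(-1)^{k+1}\psi^{(k)}$. Integration by parts gives
$$\zeta:=\langle\phi_0,g\rangle=-\int\psi G=\int_0^{1/2}\psi\Delta\ge0.\tag{11}$$

**3°. Integer $\beta$.** Here $-2\le G'\le0$ almost everywhere. One more integration by parts gives
$$\zeta=\frac1{2k+2}\int(1/4-v^2)^{k+1}|G'(v)|\,dv.$$
Let $p$ be the Taylor polynomial of $g$ at 0 of degree $k$. The integral form of the remainder yields
$$\|g-p\|_1\le C\zeta,\qquad|g(t)-p(t)|\le\min\Big\{2,\frac{C\zeta}{1/2-|t|}\Big\}.$$
Since $\|P(g-p)\|_\infty\le C\zeta$, both propositions follow, with $\phi=C\phi_0$.

**4°. Noninteger $\beta>1$.** For $x,y>0$,
$$s(x,-y)=(x+y)^\gamma-\tfrac12\{(2x)^\gamma+(2y)^\gamma\}\le\frac{(x-y)^2}{\min(x,y)^2}.$$
Together with (10), this gives
$$|G(x)-G(y)|\le\frac{(x-y)^2}{\min(x,y)^2}+\Delta(x)+\Delta(y).\tag{12}$$
The same bound holds for $|G(-x)-G(-y)|$. Extend $\Delta$ as an even function.

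Each quarter of the domain has one endpoint in $\{0,\pm1/2\}$. Cut it at distances $(j/m)^3/4$, $0\le j\le m$, from that endpoint. For a resulting interval $J$, let $u_J$ be its length and $d_J$ its distance to $\{0,\pm1/2\}$. Let $E_J$ be the uniform distance on $J$ from $g$ to the polynomials of degree at most $k$. The four intervals with $d_J=0$ satisfy
$$u_JE_J\le2u_J^{k+1}\le Cm^{-3k-3}.$$

Divide any other $J$ into $p$ equal pieces. Use (12) to compare $G$ with its mean on each piece, and to compare the means on consecutive pieces. With $\Delta_J=\int_J\Delta$, this gives
$$\inf_{a\in\mathbb R}\int_J|G-a|\le\frac{5u_J^3}{p\,d_J^2}+4p\Delta_J.$$
Optimizing over the integer $p\ge1$ bounds the left side by $C\{\Delta_J+(u_J^3d_J^{-2}\Delta_J)^{1/2}\}$.

By Taylor's formula, $E_J\le u_J^{k-1}\inf_a\int_J|G-a|$. Also $|\psi|\ge cd_J^k$ on $J$. Writing $\zeta_J=\int_J|\psi|\Delta$, we obtain
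$$u_JE_J\le C\Big\{(u_J/d_J)^k\zeta_J+\big(u_J^{2k+3}d_J^{-k-2}\zeta_J\big)^{1/2}\Big\}.\tag{13}$$
For the interval with $d_J=(j/m)^3/4$, $j\ge1$, we have $u_J\le2j^2/m^3$. Hence
$$\frac{u_J}{d_J}\le\frac8j,\qquad\sum_Ju_J^{2k+3}d_J^{-k-2}\le Cm^{-3k-3}\sum_{j<m}j^k\le Cm^{-2k-2}.\tag{14}$$

By (11), $\sum\zeta_J\le2\zeta$. So (13), (14) and the Cauchy–Schwarz inequality give
$$\|g-Pg\|_1\le C\big(\zeta+m^{-k-1}\zeta^{1/2}+m^{-3k-3}\big)\le C\big(m^{1/4}\zeta+m^{-2k-9/4}\big).$$
This is Proposition 1, with $\phi=Cm^{1/4}\phi_0$.

For Proposition 2, replace $\zeta_J$ by $\zeta$ in (13). Define $b$ on each $J$ to be a constant multiple of the resulting bound for $E_J$. Its integral is bounded as claimed, by (14) and the Cauchy–Schwarz inequality over the $4m$ intervals. ∎

#### 6.1.2 Proof of Theorem 1

Write $Z=g_n+W$, where $g_n$ is the step function with values $g(i/n)$. For every $v\in L_2$, the variable $\langle v,W\rangle$ is centered Gaussian with variance at most $\sigma^2\|v\|_2^2/n$. Moreover,
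$$\|g-g_n\|_\infty\le\begin{cases}2n^{-\beta},&k=0,\\C(1+\|g\|_1)/n,&k\ge1.\end{cases}\tag{15}$$
For the second bound, note that $g$ is a polynomial of degree at most $k$ plus a remainder bounded in $C^1$. Equivalence of norms on polynomials then gives $\|g'\|_\infty\le C(1+\|g\|_1)$.

We have
$$Q=\|Pg_n\|_2^2+2\langle Pg_n,W\rangle+\big(\|PW\|_2^2-E\|PW\|_2^2\big),$$
and the last term has variance at most $Cm/n^2$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$\|Pg_n\|_2\le C\big(Q_+^{1/2}+m^{1/4}n^{-1/2}\big),\qquad|\langle\phi,W\rangle|\le Cm^{1/4}n^{-1/2}.$$
On this event, Proposition 1 and the choice of $m$ give
$$\|g\|_1\le C\big(Q_+^{1/2}+|\langle\phi,Z\rangle|+n^{-\rho}\big)+(1+\|\phi\|_1)\|g-g_n\|_\infty.$$
For $k=0$, the last term is $O(n^{-\beta})=O(n^{-\rho})$. For $k\ge1$ and large $n$, it is at most $n^{-1/2}+\|g\|_1/2$. Thus $\|g\|_1\le\hat R$ on this event if $C_1$ is large.

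Markov's inequality now gives (2). The excess mass is at most $\|g\|_1$, which gives (3). At $f=h_*$ we have $g_n=0$, and the variance bounds give $E\hat R\le Cn^{-\rho}$. This proves (a).

For (b), write
$$g-P'Z=(g-P'g)+P'(g-g_n)-P'W.$$
With probability at least $1-\alpha/2$, both $|\langle\phi_0,W\rangle|\le Cn^{-1/2}$ and
$$\sup_J|P'W|\le C\big(\log n/(n|J|)\big)^{1/2}\quad\text{for all }J.$$
The second bound follows from a union bound over the orthonormal coefficients. If also $\|g\|_1\le\hat R$ and $C_2$ is large, then (15) gives $\langle\phi_0,g\rangle\le\hat\zeta$ and $\|P'(g-g_n)\|_\infty\le\hat\omega$. Proposition 2 then yields (1).

Finally, $E_{h_*}\hat\zeta\le Cn^{-1/2}$ and $\sum_J|J|^{1/2}\le C\sqrt{m'}$. Proposition 2, Jensen's inequality and the choice of $m'$ give
$$w(CB,h_*)\le C\big\{n^{-1/2}\log n+(m'\log n/n)^{1/2}\big\}\le Cn^{-\rho_0}\log n.\qquad∎$$

#### 6.1.3 Proof of Corollary 1

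Call a continuous function $H$ a *zigzag* if $[0,1]$ splits into finitely many pieces $[t,t+u]$ on which
$$H(t+uv)=H(t)\pm u^\gamma\{H_*(v)-H_*(0)\},\qquad0\le v\le1.$$
If $h\in\Lambda$ and $h^{(k)}$ is a zigzag, Proposition 1 applies after rescaling on each piece. Adding the resulting inequalities shows that Theorem 1(a) holds with $h$ in place of $h_*$, with constants depending on $h$.

We next show that such $h$ are dense. By smoothing and shrinking, it suffices to approximate a function $F\in\Lambda(\gamma,1-\eta)\cap\Lambda(1,K)$, where $\eta>0$, by zigzags in $\Lambda(\gamma,1)$.

Start at $F(0)$. Use rising and falling pieces alternately, each of the smallest length that makes it end on the graph of $F+a$ or of $F$, respectively. Give the last piece whatever length remains. The resulting zigzag $H$ converges uniformly to $F$ as $a\downarrow0$. For $\gamma=1$ it clearly lies in $\Lambda(1,1)$.

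For $\gamma<1$, all lengths except the last are $a^{1/\gamma}(1+o(1))$. So they lie in $[u,2u]$, and the last is at most $2u$, for some $u\to0$. Consider $x<y$ with $H(y)>H(x)$; the opposite sign is treated in the same way. Moving the points toward each other, we may assume that both lie in rising pieces. The constraint holds if they lie in the same piece.

Otherwise let the two pieces start at $t<t'$, and put $d=y-x$. A full falling piece lies between them, so $y-t'\le\min(2u,2d/3)$ and $t'-t\le d+2u\le3d$. Hence
$$H(y)-H(x)\le(y-t')^\gamma+F(t')-F(t)\le\min\big\{(2d/3)^\gamma+3Kd,\ (2u)^\gamma+(1-\eta)(d+2u)^\gamma\big\}.$$
The first expression is at most $d^\gamma$ for $d\le d_0(K,\gamma)$. The second is at most $d^\gamma$ for $d\ge d_0$ once $u$ is small. This proves density.

Choose a dense sequence $h_1,h_2,\dots$ of these functions. Construct the band for $h_j$ with error probability $\alpha2^{-j-1}$; it is valid for $n\ge n_j$, say. Construct also the fixed-width band with error probability $\alpha/2$. Let $CB_n$ be the band of smallest area among the fixed-width band and those with $\max(j,n_j)\le n$. Coverage, (a) and (b) follow.

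For fixed $n$ the area is bounded, so $f\mapsto w(CB_n,f)$ is continuous. The set in (c) is therefore a $G_\delta$ set containing every $h_j$. ∎

### 6.2 Perturbing an Arbitrary Hölder Function

Fix $\gamma\in(0,1)$ and any $H\in\Lambda(\gamma,1)$, and put $\kappa=\gamma(1-\gamma)$. Let $\mu_n$ be the uniform distribution on the design points, let $\|\cdot\|_n$ be its $L_2$ norm, and let $\nu=\mu+\mu_n$.

For $y\le y'\le x\le x'$, integrating the mixed derivative of $(x-y)^\gamma$ gives
$$s(x,y)+s(x',y')\ge s(x,y')+s(x',y)+\kappa(x'-x)(y'-y).\tag{16}$$
For $a\le x\le b$ and $|a-y|\le x-y$, the Hölder bounds on $H(a)-H(y)$ and $H(x)-H(b)$ give
$$s(x,y)+s(a,b)\ge(b-a)^\gamma-(b-x)^\gamma\ge\gamma(x-a).\tag{17}$$

Call a pair of points *$D$-tight* if its slack, in one of the two orders, is at most $D$. Call a bounded function $G$ *admissible with error* $e\ge0$ if
$$|G(x)-G(y)|\le s(x,y)+e(x)+e(y)\quad\text{for all }x,y.$$
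Both notions are unchanged when $H$ is replaced by $-H$. For admissible $G$, the McShane envelope
$$F(x)=\inf_y\{H(y)+G(y)+e(y)+|x-y|^\gamma\}$$
satisfies
$$F\in\Lambda(\gamma,1),\qquad|F-H-G|\le e.\tag{18}$$

The next lemma is the main step. It raises $H$ between the two points of a tight pair at a cost that is quadratic in the height.

**Lemma 1.** *Let $D\ge1/n$ and $r>0$. Suppose $y_0<x_0$ is a $D$-tight pair whose length $\ell=x_0-y_0$ satisfies $2r\le\ell\le1-2r$. Then there is a function $G$ with values in $[0,D]$, equal to $D$ on $[y_0,x_0]$ and to $0$ outside $[y_0-2r,x_0+2r]$, which is admissible with an error satisfying $e\le D$ and $\int e\,d\nu\le CD^2/r$.*

*Proof.* We may assume $s(x_0,y_0)\le D$.

**1°. A nested family of intervals.** Put $X=[x_0,1]$ and $Y=[0,y_0]$. On $X\times Y$, subtract from $s$ its minimum over $y$. Then subtract from the result its minimum over $x$. This gives a continuous function $\tilde s$ with $0\le\tilde s\le s$. It satisfies (16), and its zero set projects onto both $X$ and $Y$.

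By (16), the intervals $[y,x]$ corresponding to zeros of $\tilde s$ are nested. They form a compact family running from $[y_0,x_0]$ to $[0,1]$. Their lengths have no gap, since a gap would leave a point of $X$ or $Y$ outside the projection. So for each $\tau\in[\ell,1]$ there is a zero $(x_\tau,y_\tau)$ with $x_\tau-y_\tau=\tau$, where $x_\tau$ is nondecreasing and $y_\tau$ is nonincreasing. Applying (16) to $\tilde s$ gives
$$s(b,a)\ge\kappa(b-x_\tau)(a-y_\tau)\qquad(b\in X,\ a\in Y).\tag{19}$$

**2°. Definition of $G$.** Let
$$E_X=\{x\in X:\min_{y\in Y}s(x,y)\le2D\},\qquad E_Y=\{y\in Y:\min_{x\in X}s(x,y)\le2D\}.$$
These sets are compact and contain $x_0$ and $y_0$, respectively. Move the endpoints inward to
$$\hat x_\tau=\max(E_X\cap[x_0,x_\tau]),\qquad\hat y_\tau=\min(E_Y\cap[y_\tau,y_0]).$$
Put $T=[\ell+r,\ell+2r]$, $\lambda=D/r$, $\omega=4\lambda/\kappa$ and $\mathcal Z_\tau=\{x_0,y_0,x_\tau,y_\tau,\hat x_\tau,\hat y_\tau\}$. Define
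$$G(z)=\lambda\,\mu\{\tau\in T:\hat y_\tau\le z\le\hat x_\tau\},\qquad e(z)=\lambda\,\mu\{\tau\in T:\operatorname{dist}(z,\mathcal Z_\tau)\le\omega\}.$$
The required values of $G$, and the bound $e\le D$, are immediate. By Fubini's theorem, $\int e\,d\nu\le6D(4\omega+1/n)\le CD^2/r$. Note also that
$$\kappa\omega r=4D,\qquad\gamma\omega\ge4D.$$

**3°. Admissibility.** Only $D$-tight pairs $a<b$ need checking. Let $S$ be the set of $\tau\in T$ for which exactly one of $a,b$ lies in $[\hat y_\tau,\hat x_\tau]$ and both are farther than $\omega$ from $\mathcal Z_\tau$. Then
$$|G(a)-G(b)|\le\lambda\mu(S)+e(a)+e(b).$$
It suffices to show that $\lambda\mu(S)\le\min\{s(a,b),s(b,a)\}$.

Suppose $\tau\in S$. All properties listed above are preserved by the reflection $H(t)\mapsto-H(1-t)$. We may therefore assume $\hat y_\tau<a<\hat x_\tau<b$. We establish three facts.

*First, $a<x_0$.* Suppose not, and choose $y'\in Y$ with $s(\hat x_\tau,y')\le2D$. If $s(b,a)\le D$, then (16) gives
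$$3D\ge\kappa(b-\hat x_\tau)(a-y')>2\kappa\omega r=8D.$$
If $s(a,b)\le D$, then (17) gives $3D\ge\gamma(\hat x_\tau-a)>4D$. Both are impossible.

*Second, $s(a,b)>D$, and hence $s(b,a)\le D$.* We have $y_0-2r\le a<x_0$, so $|a-y_0|\le\ell$. By (17),
$$D+s(a,b)\ge\gamma(x_0-a)>4D.$$

*Third, $a<y_0$.* Suppose instead that $y_0<a<x_0<b$. Then (16) gives
$$2D\ge s(b,y_0)+\kappa(b-x_0)(a-y_0).$$
Thus $s(b,y_0)\le2D$, so $b\in E_X$. Since $b>\hat x_\tau$, it follows that $b>x_\tau$. The same display and $a-y_0>\omega$ give $b-x_0<r/2$. As $\tau\ge\ell+r$, we get $y_0-y_\tau>r/2$. Now (19) gives $s(b,y_0)>\kappa\omega r/2=2D$, a contradiction.

These facts show that $b\in E_X$ and $a\in E_Y$. For these two points, membership in $[\hat y_{\tau'},\hat x_{\tau'}]$ is therefore equivalent to membership in $[y_{\tau'},x_{\tau'}]$, for every $\tau'$. The intervals are nested, so for every $\tau'\in S$ it is $a$ that lies inside. Hence $b-x_{\tau'}>\omega$ and $a-y_{\tau'}>\omega$.

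By (19), each of these two differences is at most $s(b,a)/(4\lambda)$. For $\tau_1<\tau_2$ in $S$, we conclude that
$$\tau_2-\tau_1=(x_{\tau_2}-x_{\tau_1})+(y_{\tau_1}-y_{\tau_2})\le(b-x_{\tau_1})+(a-y_{\tau_2})\le\frac{s(b,a)}{2\lambda}.$$
Thus $\lambda\mu(S)\le s(b,a)<s(a,b)$, as required. ∎

Such a perturbation can be started inside every interval, whether or not the interval meets a long tight pair.

**Lemma 2.** *There is $\theta=\theta(\gamma)>0$ with the following property. For every interval $J\subset[0,1]$ and every $D\ge1/n$, there is a function $G$ with values in $[0,D]$, admissible with an error satisfying $e\le D$ and $\int e\,d\nu\le CD^2/|J|$, such that:*

*(i) $G=D$ on an interval $I$ of length $\theta|J|$ in the interior of $J$;*

*(ii) $G$ vanishes everywhere to the right of $J$, or everywhere to the left of $J$;*

*(iii) for some point $z$ that lies in $J$ or forms a $D$-tight pair with a point of $J$, the function $G$ is locally constant outside $J\cup[z-|J|,z+|J|]$ and vanishes outside the convex hull of that set.*

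*Proof.* Choose $\theta\le1/16$ with $\gamma(2\theta)^{\gamma-1}\ge16^{1-\gamma}+1$, and set $r=\theta|J|$.

Suppose a $D$-tight pair of length at least $2r$ has an endpoint in the middle half of $J$. Apply Lemma 1. Let $I$ be the part of the interval spanned by the pair that lies within distance $r$ of that endpoint, and let $z$ be the other endpoint.

Suppose there is no such pair. Let $v_1,v_2$ be the points at fractions $3/8$ and $5/8$ of $J$, and put $B=(|J|/16)^{\gamma-1}$. Let $t_i$ maximize $H(t)-B|t-v_i|$ over $[0,1]$. Then $B|t_i-v_i|\le|t_i-v_i|^\gamma$, so $|t_i-v_i|\le|J|/16$. Maximality also gives
$$H(x)\le H(t_i)+B|x-t_i|\quad\text{for all }x.$$

Take $G=D1_{[t_1,t_2]}$. If $s(x,y)\le D$ and $G(x)\ne G(y)$, then $|x-y|<2r$ and some $t_i$ lies between $x$ and $y$. Consequently,
$$D\ge s(x,y)\ge|x-y|^\gamma-|t_i-y|^\gamma-B|x-t_i|\ge\{\gamma(2r)^{\gamma-1}-B\}|x-t_i|\ge|x-t_i|.$$
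So we can take $e=D$ within distance $D$ of $\{t_1,t_2\}$ and $e=0$ elsewhere. ∎

We will also use the following elementary fact.

**Lemma 3.** *Let $g$ be a $k$-fold integral of a bounded function that has constant sign and modulus at least $A$ on an interval $I$. Then $|g|\ge c_kA|I|^k$ on at least half of $I$.*

*Proof.* The case $k=0$ is trivial. If $|g|<v$ on more than half of $I$, that set contains $k+1$ points at mutual distances at least $|I|/(2k+2)$. The divided difference of $g$ at these points has modulus at least $A/k!$ and at most $C_kv|I|^{-k}$. ∎

### 6.3 Proof of Theorem 3

**1°. Reduction to a prior.** Put $\eta=(1-2\alpha)/4$ and fix $h\in\Lambda$. Suppose a prior $\pi$ on $\Lambda$ satisfies
$$\operatorname{TV}(P_h,P_\pi)\le\eta,\qquad\pi\big(\mu\{|f-h|\ge\delta\}\ge3\xi_0\big)\ge1-\eta.\tag{20}$$
Consider the event that the band meets its coverage criterion for $h$ and has area at most $w(CB,h)/\eta$. This event has probability at least $1-\alpha-\eta$ under $P_h$, and hence at least $1-\alpha-2\eta$ under $P_\pi$.

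With joint probability at least $1-2\alpha-3\eta>0$, this event occurs, the criterion also holds for $f$, and $f$ is separated from $h$ as in (20). Under (2), both functions are then covered on a set of measure at least $\xi_0$ where they differ by at least $\delta$. The area is therefore at least $\xi_0\delta$. Under (3), the area is at least $\|f-h\|_1/(1+2\xi)$. In either case,
$$w(CB,h)\ge c\delta/(1+\xi).$$

**2°. Two simple bounds.** Recall that $\operatorname{TV}(P_f,P_{f'})\le\sqrt n\|f-f'\|_n/\sigma$. The point mass at $h+\eta\sigma n^{-1/2}$ therefore settles integer $\beta$, with $\xi_0=1/3$.

For $\beta<1$, define
$$f_+(t)=\min_i\{h(i/n)+|t-i/n|^\beta\},\qquad f_-(t)=\max_i\{h(i/n)-|t-i/n|^\beta\}.$$
Both lie in $\Lambda$ and agree with $h$ at the design points. We have
$$u^\beta+v^\beta-(u+v)^\beta\ge(2-2^\beta)\min(u,v)^\beta,\tag{21}$$
because the left side increases in each variable. Hence $f_+-f_-\ge cn^{-\beta}$ at distance at least $1/(4n)$ from the design. One of $f_\pm$ thus differs from $h$ by at least $cn^{-\beta}$ on a set of measure at least $1/4$. This gives (20) with $\delta=cn^{-\beta}$, provided $\xi_0\le1/12$.

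It remains to obtain (20) with $\delta\asymp n^{-2\beta_*/(4\beta_*+1)}$ for every noninteger $\beta$.

**3°. Disjoint perturbations.** Let $H=h^{(k)}$. For a small constant $b\in(0,1)$, put
$$m=\lceil n^{2/(4\beta_*+1)}\rceil,\qquad\delta_n=b\,m^{1/4}n^{-1/2},\qquad D=\delta_nm^k.$$
Apply Lemma 2 to each of $m$ equal cells of $[0,1]$, obtaining $G_j,I_j,e_j$. Keep at least $m/2$ indices for which the same alternative holds in (ii). Over these indices, define
$$e=\max_je_j,\qquad d(x,y)=\max_j|G_j(x)-G_j(y)|.$$
Then
$$d(x,y)\le s(x,y)+e(x)+e(y),\qquad e\le D,\qquad\int e\,d\nu\le CD^2m^2.$$

By (i) and (ii), distinct intervals $I_i,I_j$ are at distance at least $D$ in the pseudometric $d$. The functions
$$B_j(x)=\big(1-2d(x,I_j)/D\big)_+$$
are therefore positive on disjoint sets, and $B_j=1$ on $I_j$. Since $\nu$ has total mass 2, we can retain $q\ge m/4$ indices with $\nu\{B_j>0\}\le8/m$.

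For $a\in\mathbb R^q$, put $G_a=(D/4)\sum_ja_jB_j$. If $a\in[-1,1]^q$, then $|G_a(x)-G_a(y)|\le d(x,y)$, because at most two terms contribute. So $G_a$ is admissible with error $e$.

Let $g_a$ be the $k$-fold integral of $G_a$ from 0. If $k=0$, put $\mathcal L=\mathbb R^q$. If $k\ge1$, divide $[0,1]$ into $\lfloor m/(8k)\rfloor$ equal intervals. Let $\mathcal L$ consist of those $a$ for which $G_a$ is orthogonal, on each of these intervals, to all polynomials of degree less than $k$. In both cases $\dim\mathcal L\ge q/2$.

For $k\ge1$ and $a\in\mathcal L$, the derivatives of $g_a$ of orders $0,\dots,k-1$ vanish at the ends of each such interval $K$. Hence $\sup_Kg_a^2\le|K|^{2k-1}\int_KG_a^2$. Using the bound on $\nu\{B_j>0\}$, we obtain for every $k\ge0$
$$\|g_a\|_n^2\le C\delta_n^2|a|^2/m\qquad(a\in\mathcal L).\tag{22}$$

**4°. Returning to the class.** For $a\in\mathcal K:=\mathcal L\cap[-1,1]^q$, obtain $F_a$ from $G_a$ by (18). Let $f_a$ be $h$ plus the $k$-fold integral of $F_a-H$. Then $f_a\in\Lambda$. Put $R_a=f_a-h-g_a$.

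If $k=0$, then $|R_a|\le e\le D$ and $m\asymp n^{2/11}$, so
$$\int R_a^2\,d\nu\le CD^3m^2=Cb^3m^{11/4}n^{-3/2}\le Cb^3/n.$$
If $k\ge1$, then $m\asymp n^{1/(4k+5)}$, so
$$\|R_a\|_\infty\le\int e\,d\mu\le CD^2m^2=Cb^2m^{2k+5/2}/n\le Cb^2n^{-1/2}.$$
In both cases,
$$\int R_a^2\,d\nu\le Cb^3/n.\tag{23}$$

**5°. The prior is hard to detect.** Draw $a$ from the standard Gaussian measure $\Gamma$ on $\mathcal L$, conditioned on $\mathcal K$. Let $\pi$ be the law of $f_a$.

Anderson's (1955) inequality states that translating a symmetric convex set cannot increase its centered Gaussian measure. It gives
$$Ee^{\langle a,u\rangle}=e^{|u|^2/2}\,\frac{\Gamma(\mathcal K-u)}{\Gamma(\mathcal K)}\le e^{|u|^2/2}\qquad(u\in\mathcal L).\tag{24}$$
Write $n\sigma^{-2}\langle g_a,g_{a'}\rangle_n=\langle a,Aa'\rangle$, with $A$ symmetric on $\mathcal L$. By (22), $\|A\|\le Cb^2m^{-1/2}$.

Let $\bar P$ be the mixture of the laws $P_{h+g_a}$. Let $a'$ be an independent copy of $a$, and let $V\sim\Gamma$ be independent of both. Applying (24) twice gives
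$$1+\chi^2(\bar P,P_h)=Ee^{\langle a,Aa'\rangle}\le Ee^{\langle V,Aa'\rangle}\le Ee^{|AV|^2/2}=\det(I-A^2)^{-1/2}\le e^{Cb^4}.$$
By (23), $\operatorname{TV}(P_\pi,\bar P)\le Cb^{3/2}$. So the first part of (20) holds once $b$ is small.

**6°. The prior is separated from $h$.** Šidák's (1967) inequality states that a centered Gaussian vector satisfies $P(\max_j|V_j|\le1)\ge\prod_jP(|V_j|\le1)$. The coordinates of $V$ have variance at most 1, so $\Gamma(\mathcal K)\ge2^{-q}$.

Put $c_1=(512\exp(1))^{-1}$. The Chernoff bound $P(\chi_p^2\le xp)\le(x\exp(1))^{p/2}$ and $\dim\mathcal L\ge q/2$ give $\Gamma(|a|^2\le c_1q)\le4^{-q}$. Thus $|a|^2>c_1q$ with prior probability at least $1-2^{-q}$.

In that case at least $c_1q/2$ coordinates satisfy $a_j^2\ge c_1/2$. Since $G_a=a_jD/4$ on $I_j$, Lemma 3 gives
$$\mu\{|g_a|\ge c_2\delta_n\}\ge c_1\theta/16$$
for some $c_2=c_2(\beta)>0$. By (23) and Chebyshev's inequality, $\mu\{|R_a|>c_2\delta_n/2\}\le Cm^{-1/2}$.

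For large $n$, the second part of (20) therefore holds with $\delta=c_2\delta_n/2$ and $\xi_0=c_1\theta/100$. None of the constants depends on $h$. ∎

### 6.4 Proof of Theorem 2

Under (1), for all $f,h\in\Lambda$ and all $t$,
$$E_h\{U(t)-L(t)\}\ge\big(1-2\alpha-\sqrt n\|f-h\|_n/\sigma\big)\,|f(t)-h(t)|.\tag{25}$$
Indeed, the first factor is a lower bound for the $P_h$-probability of covering both functions. For integer $\beta$, take $f=h+cn^{-1/2}$.

**1°. The case $\beta<1$.** Fix $t$, let $\delta=bn^{-\beta/(2\beta+1)}$, and define
$$f_+=\max\{h,\ h(t)+\delta-|\cdot-t|^\beta\},\qquad f_-=\min\{h,\ h(t)-\delta+|\cdot-t|^\beta\}.$$
Both lie in $\Lambda$, and $|f_\pm-h|\le\delta$ with equality at $t$.

Take $H=h$. If $f_+(x)\ne h(x)$ and $f_-(z)\ne h(z)$, then $s(t,x)+s(z,t)<2\delta$. By (21), this forces $\min(|x-t|,|z-t|)\le C\delta^{1/\beta}$. So one of the functions $f_\pm-h$ is supported within distance $C\delta^{1/\beta}$ of $t$. For that function,
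$$n\|f_\pm-h\|_n^2\le\delta^2(Cn\delta^{1/\beta}+1),$$
which is small when $b$ is small. Apply (25) and integrate over $t$.

**2°. Counting tight pairs.** Now let $\beta>1$ be a noninteger. Put $H=h^{(k)}$ and
$$m=\lceil n^{1/(4k+4)}\rceil,\qquad\delta=b(m/n)^{1/2},\qquad D=\delta m^k.$$
Then $Dm^2\le Cm^{1/2-k}\to0$. Divide $[0,1]$ into $m$ equal cells. Call cells $i$ and $j\ge i+2$ *linked* if some $D$-tight pair has one point in each.

For large $n$, two links $(i,j)$ and $(i',j')$ cannot satisfy all of $i'\ge i+2$, $j\ge i'+2$ and $j'\ge j+2$. Otherwise (16) or (17), applied to $H$ or $-H$, would give $2D\ge\kappa m^{-2}$.

It follows that, among links with given parities of $i$ and $j$, any two of the sets $\{i+1,\dots,j-1\}$ are nested or disjoint. Such a family has at most $2m$ members, so there are at most $8m$ links in all. At least half of the cells thus have at most 32 links. All $D$-tight partners of the points of such a cell lie in at most 35 cells, counting the cell itself and its neighbors.

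**3°. A local perturbation.** Take one of these cells, $J$. Divide it into $70(2k+2)$ equal intervals and apply Lemma 2 to each. Among the resulting functions, we can find $2k+2$ that vanish on the same side, say the right, and whose points $z$ lie in the same cell $J'$. List them from left to right as $G_1,\dots,G_{2k+2}$, with intervals $I_1,\dots,I_{2k+2}$.

Let $\Omega$ be the union of $J$, $J'$ and their neighbors. It has at most two components. By (iii), each $G_i$ vanishes outside the convex hull of $\Omega$ and is constant on the gap between the components, if there is one.

Choose $G=\sum a_iG_i$, with $\sum|a_i|=1$, so that $G$ vanishes on the gap and is orthogonal on each component to all polynomials of degree less than $k$. This is possible because there are at most $2k+1$ linear conditions. The function $G$ is admissible with an error satisfying
$$\int e\,d\mu\le CD^2m\le Cb^2n^{-1/2}.$$
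Its $k$-fold integral $g$ is supported on $\Omega$ and satisfies $|g|\le C\delta$. Hence $n\|g\|_n^2\le Cb^2$.

Choose $i$ to maximize $3^i|a_i|$. Then $|a_i|\ge c$ and $\sum_{j>i}|a_j|\le|a_i|/2$. On $I_i$ we have $G_i=D$, and $G_j=0$ for $j<i$. So $G$ has constant sign and modulus at least $cD$ there. By Lemma 3, $|g|\ge c\delta$ on a subset of $J$ of measure at least $c/m$.

Finally, (18) and $k$ integrations give $f\in\Lambda$ with $\|f-h-g\|_\infty\le Cb^2n^{-1/2}=o(\delta)$. For small $b$, (25) yields
$$E_h\int_J(U-L)\ge c\delta/m.$$
Summing over at least $m/2$ cells gives $w(CB,h)\ge c\delta\ge c'n^{-\rho_0}$, uniformly in $h$. ∎

## References

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

[2] Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86**, 655–683.

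[3] Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* **47**, 1893–1927.

[4] Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* **32**, 1805–1840.

[5] Cai, T. T., Low, M. G. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* **109**, 1054–1070.

[6] Chhor, J. and Carpentier, A. (2021). Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346.

[7] Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9**, 423–449.

[8] Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* **49**, 1166–1194.

[9] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

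[10] Korneichuk, N. (1991). *Exact Constants in Approximation Theory.* Cambridge University Press.

[11] Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547–2554.

[12] McCann, R. J. (1999). Exact solutions to the transportation problem on the line. *Proc. R. Soc. Lond. A* **455**, 1341–1380.

[13] Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62**, 626–633.

[14] Wei, Y. and Wainwright, M. J. (2020). The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. *IEEE Trans. Inform. Theory* **66**, 5110–5129.
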